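# Characterizing invariant sets in kinetic systems: Matching in place of d-separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance across experiments is used to infer the direct causes of a target variable in kinetic systems. In static causal models, the invariant sets of covariates can be read off the graph by d-separation. We derive the corresponding criterion for kinetic systems. A set is invariant exactly when adding the parents of the target does not increase a matching number, which pairs the interventions, and time, with the species they can reach. We prove this for reaction networks with generic rate laws, where the matching also accounts for stoichiometry. We also prove it for fixed analytic rate laws, such as mass action, with generic inflow and decay rates. The criterion determines which causes invariance identifies. Consider a causal kinetic model with at most one intervention parameter per species. Whatever the graph, all parents are identified if every species other than the target is intervened on, and none is identified otherwise. In contrast, repeated doses of a single upstream species can identify all of them.

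## Introduction

Differential equation models are often learned from several experiments on the same system. Pfister et al. (2019) proposed to use this heterogeneity for causal inference. If no experiment acts directly on a target species $Y$, its rate of change is the same function of its direct causes, or parents, in all of them. Their method, CausalKinetiX, therefore searches for covariates that support one equation for $Y$ across experiments. Its guarantee for recovering the parents assumes that the invariant model is unique. The authors note that intervening on all other variables suffices, and otherwise ask for sufficiently informative experiments. This leaves a basic question: given the network and the interventions, which sets of covariates are invariant?

For static models the answer is known. Under faithfulness, a set is invariant if and only if it d-separates the interventions from the target. Minimal invariant sets consist of ancestors, and the intersection of all invariant sets has a closed form (Peters et al., 2016; Mogensen et al., 2022). What should replace such Markov properties in kinetic models is less clear (Peters et al., 2020). The graphical results known to us concern equilibria (Brehm and Fiedler, 2018; Blom et al., 2021), stationary diffusions (Boege et al., 2024), or transfer matrices, whose generic rank counts vertex-disjoint paths (see Commault et al., 2019). Embedding theorems show that enough generic observables determine a state (Sauer et al., 1991), but the species of a network are not generic observables. Identification within a fixed dictionary of terms (Boullé et al., 2026) relies on the functional form of the equation.

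Here, we give a necessary and sufficient criterion for invariance with an unrestricted target equation. It covers feedback loops, conservation laws, hidden species, and interventions on both concentrations and reaction rates.

## Results

**Invariance beyond the observed experiments.** The invariance assumption of Pfister et al. (2019) asks for a function $f$ such that

$$\dot Y_t=f(X^S_t) \tag{1}$$

in all experiments and at all observation times. Finitely many points can be interpolated from almost any covariate. For unrestricted $f$, the assumption is therefore informative only if it also covers unseen experiments. We call $S$ *invariant* if [1] persists when the observation times and the strengths of the interventions are changed slightly (Methods). The observed experiments may be arbitrarily many and far apart.

**A matching criterion.** A *control* is one adjustable number, such as the size of a dose or the degree to which a reaction is blocked. Time counts as an additional control that reaches every species. Let $\rho(S)$ be the largest number of species in $S$ that can be matched to distinct controls upstream of them. For general stoichiometry, this number is replaced by a rank (Methods). Writing $\mathbf{PA}$ for the parents of $Y$, we prove that $S$ is generically invariant if and only if

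$$\rho(S\cup\mathbf{PA})=\rho(S). \tag{2}$$

Theorem 1 establishes this for generic rate laws. Theorem 2 establishes it for fixed analytic rate laws in open networks, where each species has an inflow and a first-order decay (SI 1). The number of experiments does not enter [2].

**Separation versus matching.** Consider the open chain

$$X^2\to X^3\to X^4\to Y\to X^5\to X^6\to X^7$$

with two doses of $X^2$ at different times. Here, $\rho(S)=\min(|S|,3)$. The set $\{X^3,Y\}$ is not invariant, although $X^3$ lies on every path from the doses to the target. The set $\{X^5,X^6,X^7\}$ is invariant, although it contains only effects. The paths of a matching need not be disjoint, because the time course of one species can carry several numbers downstream.

**Which causes invariance identifies.** A parent is identified if it belongs to every invariant set. For causal kinetic models and open networks, we determine these parents exactly (SI 4). Three cases stand out.

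- Suppose that each control acts on its own single species. If every species other than $Y$ has a control, all parents are identified. If even one of them has none, no parent is identified. In static models, intervening on the parents would suffice.
- Repeated doses of one species upstream of all parents identify all of them, once the number of doses reaches an explicit threshold. Below it, they identify none.
- Suppose that there are $d$ species and that $Y$ has a parent other than itself. The least number of controls that identifies all parents is $\min(D,d-1)$, where $D$ counts the parents and all their descendants.

Hidden species also act differently from the static case. Take the open chain $H\to Y\to Z$ with one dose of a hidden species $H$. The only invariant set of observed species is $\{Y,Z\}$, so the effect $Z$ would be reported as a cause.

**Invariance in the Maillard reaction.** The main simulation of Pfister et al. (2019) uses a Maillard reaction network. Consider its three initial value interventions, with Melanoidin as the target. Formic acid, Triose, Acetic acid and Cn form an invariant set, although none of them is an ancestor of the target. This holds for generic rate laws and also for the actual mass-action laws (SI 4).

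## Discussion

What invariance identifies depends on how many controls are varied and on how far downstream they reach. Further experiments with the same controls do not remove a wrong set that satisfies [2]. This does not contradict the consistency theorem for CausalKinetiX, which concerns a fixed collection of models. It shows when uniqueness in such a collection must come from the assumed functional form.

Our notion of invariance is local around the observed experiments. Whether one function works over the whole experimental range also depends on parameters, since a species that rises and falls takes the same value twice. Sets that violate [2] fail in the global sense as well. For sets that satisfy [2] in an open network and receive no feedback from $Y$, adding $Y$ yields a single function that is valid almost everywhere (Proposition 12).

We do not treat finite noisy samples. Closed mass-action networks are covered by neither theorem, and [2] can give the wrong answer for them (SI 4).

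## Methods

### Reaction networks

The species are indexed by $[d]=\{1,\dots,d\}$, and $Y=X^1$. Reaction $r$ has a stoichiometric vector $\nu_r\neq0$ and a rate law $v_r$ that depends on a set $R_r\subseteq[d]$ of species:

$$\dot X_t=\sum_r\nu_r\,v_r(X_t^{R_r}),\qquad X_0=x_0. \tag{3}$$

We assume that every species is changed by some reaction. The graph has an edge $j\to k$ if $j\in R_r$ and $\nu_r^k\ne0$ for some $r$. Each species counts as its own ancestor and descendant. The causal kinetic models of Pfister et al. (2019) have one reaction per species, with $\nu_j$ the unit vector $e_j$.

### Controls and designs

Control $a\in\{1,\dots,q\}$ has a start time $\tau_a\ge0$, a strength $u_a$ and a direction $h_a$. It is of one of two types.

- A *dose* adds $u_a$ to a species $j$ at time $\tau_a$, and $h_a=e_j$. For $\tau_a=0$, this changes the initial value.
- A *rate change* adds $u_a\,g_a(X^{R_r})$ to the rate of a reaction $r$ from time $\tau_a$ on, and $h_a=\nu_r$. Partial blocking corresponds to $g_a=-v_r$.

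No control acts on the target, that is, $h_a^1=0$. No species is dosed twice at the same time. The strengths range over a box $U=\prod_a[0,\bar u_a]$ with $\bar u_a>0$. Observations are made after the last start time and before a horizon $T$. We write $\mathcal Z$ for the resulting open box of pairs $z=(t,u)$, and $X(z)$ for the solution.

A *design* consists of $n\ge1$ experiments $u^{(i)}$ and $L\ge1$ times $t_\ell$. A set $S\subseteq[d]$ is *invariant* if some function $f$ satisfies $\dot Y(z)=f(X^S(z))$ on a neighborhood of the set of all design points $(t_\ell,u^{(i)})\in\mathcal Z$.

### The rank $\rho$

Let $\mathbf{DE}_a$ be the set of descendants of the support of $h_a$. Time has index $0$, and $\mathbf{DE}_0=[d]$. Define

$$W_0=\operatorname{span}\{\nu_r\},\qquad W_a=\operatorname{span}\big(\{h_a\}\cup\{\nu_r:R_r\cap\mathbf{DE}_a\ne\emptyset\}\big)\quad(a\ge1),$$

$$\rho(S)=\max\big\{\operatorname{rank}[\,w_0^S,\dots,w_q^S\,]:w_a\in W_a\big\}, \tag{4}$$

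where $w^S$ keeps the coordinates in $S$. Almost every choice of the $w_a$ attains the maximum for all $S$ at once. The criterion can thus be evaluated by Gaussian elimination on one random matrix.

In causal kinetic models and open networks, $W_a$ is the coordinate subspace on $\mathbf{DE}_a$. We call this the *graphical case*. The nonzero entries in [4] are then free, so $\rho(S)$ is the size of a maximum matching between $\{0,\dots,q\}$ and $S$, where $a$ may be matched to any species in $\mathbf{DE}_a$.

# Supplementary Information

Part 1 states the two theorems and reduces them to rank inequalities. Parts 2 and 3 prove these inequalities. Part 4 contains consequences and examples.

## 1 Main results and reduction to ranks

### 1.1 Statement of the results

**Theorem 1 (generic rate laws).** *Fix a network, an initial value and controls, with $R_r\ne\emptyset$ for each reaction whose rate is changed. Consider all smooth laws $v_r,g_a$ on $\mathbb R^{R_r}$ whose solutions exist on $[0,T]$ for all $u\in U$. Give them the topology of locally uniform convergence of all derivatives, and let $\Omega$ be the set of pairs of laws and designs of size $(n,L)$. On an open dense subset of $\Omega$, a set $S$ is invariant if and only if [2] holds. In that case, $f$ can be chosen smooth.*

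A network is *open* if it contains the reactions $\emptyset\to X^j$ and $X^j\to\emptyset$ for all $j$, with rates $b_j$ and $\lambda_jX^j$. Equation [3] then reads

$$\dot X_t=F(X_t)+b-\Lambda X_t,\qquad\Lambda=\operatorname{diag}(\lambda). \tag{5}$$

We fix $F$ and the $g_a$, vary only $\theta=(x_0,b,\lambda)\in(0,\infty)^{3d}$, and assume the following.

- **(O1) Analytic kinetics.** $F$ and the $g_a$ are analytic on $(0,\infty)^d$. No $g_a$ vanishes identically, and neither does $\partial_jF^k$ for any edge $j\to k$ with $j\neq k$.
- **(O2) Distinct controls.** Controls with the same start time have directions with disjoint supports.
- **(O3) Solvability.** For all $\theta$ and all $u\in U$, the solution exists in $(0,\infty)^d$ on $[0,T]$.

For mass action, (O1) holds for almost all rate constants. Condition (O3) holds, for example, under doses and partial blocking if the reactions in $F$ also conserve mass.

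**Theorem 2 (open networks).** *Assume (O1)–(O3), and let $\Omega$ be the set of pairs of parameters $\theta$ and designs of size $(n,L)$. Outside a Lebesgue null subset of $\Omega$, a set $S$ is invariant if and only if [2] holds. In that case, $f$ can be chosen smooth.*

### 1.2 Reduction to ranks

"Generically" has the meaning of the respective theorem. Let $\operatorname{rk}(S)$ and $\operatorname{rk}^+(S)$ be the largest ranks of the Jacobians of $z\mapsto X^S(z)$ and $z\mapsto(X^S(z),\dot Y(z))$, taken over all $z$ and all admissible laws or parameters.

**Lemma 3.** *Generically, $S$ is invariant if and only if $\operatorname{rk}^+(S)=\operatorname{rk}(S)$, and $f$ can then be chosen smooth.*

**Proof.** Let $\varphi$ be a minor of either Jacobian at a design point, or the difference between the values of a species at two design points. It is a continuous function on $\Omega$. We claim that it is either identically zero or generically nonzero. In Theorem 2, this holds because $\varphi$ is analytic and $\Omega$ is connected. In Theorem 1, finite trigonometric sums are admissible laws, since they are bounded, and they are dense. If $\varphi\not\equiv0$, it is nonzero at some point with such laws. Every other point with such laws is joined to this one by a line segment, along which $\varphi$ is analytic. Hence $\{\varphi\ne0\}$ is dense.

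Generically, both ranks are therefore attained at every design point. Being maximal, they are constant nearby. By the constant rank theorem, the level sets of $X^S$ near a design point are manifolds with tangent spaces $\ker dX^S$. If $\operatorname{rk}^+(S)>\operatorname{rk}(S)$, then $\dot Y$ varies along them and no $f$ exists. If the ranks agree, $\dot Y$ is a smooth function of $X^S$ near each design point.

It remains to combine these functions. Let $\bar z$ consist of those of the two blocks $t$ and $u$ on which $X^S$ depends for at least one admissible choice. The derivatives of $\dot Y$ in a remaining block vanish generically, and hence always. Both $X^S$ and $\dot Y$ are thus functions of $\bar z$, so design points with the same $\bar z$ can share one local function. By the first paragraph, design points with different $\bar z$ generically have different values of $X^S$. Their local functions can be restricted to disjoint neighborhoods and joined by cutoffs. $\square$

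**Lemma 4.** *At every $z$, the Jacobian of $X^S$ has rank at most $\rho(S)$. Moreover, each theorem follows if, in its setting, all $S$ and all $j\in\mathbf{PA}\setminus S$ satisfy*

$$\operatorname{rk}(S)\ge\rho(S)\qquad\text{and}\qquad\operatorname{rk}^+(S)\ge\rho(S\cup\{j\}). \tag{6}$$

**Proof.** Clearly, $\partial_tX\in W_0$. For $a\ge1$, the vectors in $W_a$ are supported on $\mathbf{DE}_a$, so the Jacobian of the vector field maps $W_a$ into itself. The derivative $\partial_{u_a}X$ solves the linearized equation, starting from zero, with a jump or a forcing term along $h_a$. It therefore lies in $W_a$, which proves the rank bound.

Since $\dot Y$ is a function of $X^{\mathbf{PA}}$, we get $\operatorname{rk}^+(S)\le\rho(S\cup\mathbf{PA})$. If [2] holds, [6] gives $\operatorname{rk}^+(S)=\operatorname{rk}(S)$. Suppose that [2] fails. As $\rho$ is the row rank function of a single matrix, some parent $j$ has $\rho(S\cup\{j\})>\rho(S)$. Then [6] gives $\operatorname{rk}^+(S)>\operatorname{rk}(S)$. Now apply Lemma 3. $\square$

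By continuity, it suffices to attain the ranks in [6] at $u=0$.

## 2 Proof of Theorem 1

For each rate change $a$, we add an auxiliary coordinate that jumps from $0$ to $u_a$ at time $\tau_a$. Every control is now a dose of some coordinate $j(a)$, and the pairs $(j(a),\tau_a)$ are distinct. Let $R_r^+$ consist of $R_r$ and the auxiliary coordinates that affect reaction $r$. Along the trajectory with $u=0$, the Jacobian of the extended vector field is

$$A(s)=\sum_r\sum_{j\in R_r^+}\gamma_{rj}(s)\,G_{rj},\qquad G_{rj}=\nu_re_j^\top.$$

Here, $\gamma_{rj}$ is the value of $\partial_jv_r$ if $j$ is a species, and of $g_a$ if $j=j(a)$ is auxiliary. With $\Phi(t,s)$ the transition matrix of $A$ and $w=\dot X_0$, we have

$$\partial_tX=\Phi(t,0)w,\qquad\partial_{u_a}X=\Phi(t,\tau_a)e_{j(a)}. \tag{7}$$

### 2.1 Intermediate results

Brehm and Fiedler (2018) treat the derivatives of the rates at a steady state as free variables. The first lemma allows us to do so along a trajectory.

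**Lemma 5.** *Let $w\in W_0$ and let $\gamma_{rj}$ be arbitrary smooth functions on $[0,t]$. Suppose that no species coordinate of $\Phi(s,0)w$ vanishes for any $s\in[0,t]$. Then $w$ and the $\gamma_{rj}$ arise from bounded smooth laws.*

**Proof.** Write $w=\sum_r\bar v_r\nu_r$ and put $x(s)=x_0+\int_0^s\Phi(s',0)w\,ds'$. Each species coordinate $x^j$ is a diffeomorphism onto its range. For $j\in R_r$, there is thus a bounded smooth $\psi_{rj}$ with $\psi_{rj}(x_0^j)=0$ and $\psi_{rj}'(x^j(s))=\gamma_{rj}(s)$. Set

$$v_r(x)=\bar v_r+\sum_{j\in R_r}\psi_{rj}(x^j).$$

Then $\sum_r\nu_rv_r(x(s))$ and $\dot x(s)$ agree at $s=0$ and have the same derivative $A(s)\dot x(s)$. Hence $x$ solves [3]. For a rate change $a$ of reaction $r$, choose any $j\in R_r$ and a bounded smooth $g_a$ with $g_a(x^j(s))=\gamma_{r,j(a)}(s)$. $\square$

Let $\Gamma$ be the group generated by the matrices $\exp(\eta G_{rj})$ with $\eta\in\mathbb R$. Let $0=\sigma_0<\dots<\sigma_N$ be the distinct values among $0,\tau_1,\dots,\tau_q$. For a choice of $\Phi_0,\dots,\Phi_N\in\Gamma$ and $w\in W_0$, we imitate [7] and define

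$$\xi_0=\Phi_N\cdots\Phi_0w,\qquad\xi_a=\Phi_N\cdots\Phi_ie_{j(a)}\quad\text{where }\sigma_i=\tau_a.$$

The next proof differentiates at a point of maximal rank, a device familiar from singular spaces of matrices (see Lovász, 1989).

**Lemma 6.** *For some choice, $[\,\xi_0^S,\dots,\xi_q^S\,]$ has rank at least $\rho(S)$.*

**Proof.** Any two choices are joined by an analytic path: concatenate the two products of exponentials, and scale their exponents by $1-s$ and $s$. Consequently,

$(*)$ a product of polynomial functions of the choice vanishes identically only if one factor does.

Suppose that the lemma fails. Then there is a set $K\subseteq\{0,\dots,q\}$ such that some vectors $w_a\in W_a$ have independent restrictions $(w_a^S)_{a\in K}$, while $(\xi_a^S)_{a\in K}$ is dependent for every choice. Take $K$ minimal. By $(*)$, there is one choice at which all proper subfamilies are independent. At this choice, $\Xi=[\xi_a^S]_{a\in K}$ has rank $|K|-1$ and a kernel vector $c$ without zero entries.

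Let $\phi$ be any vector supported on $S$ and orthogonal to all $\xi_a$ with $a\in K$. Under a small smooth variation of the choice, the rank stays $|K|-1$, so $c$ can be continued smoothly. Differentiating $\Xi c=0$ gives

$$\phi^\top\sum_{a\in K}c_a\,\xi_a'=0 \tag{8}$$

for every such variation. We claim that $\phi$ is orthogonal to each $\nu_r$ that occurs in the definition of some $W_a$ with $a\in K$.

*Case $0\in K$.* Varying $w$ in [8] shows that $\phi$ is orthogonal to $\Phi_N\cdots\Phi_0W_0=W_0$, which contains every $\nu_r$.

*Case $0\notin K$.* Define

$$y_i=\Phi_{i-1}y_{i-1}+\sum_{a\in K:\,\tau_a=\sigma_i}c_ae_{j(a)},$$

where the first term is absent for $i=0$. For $\Psi\in\Gamma$, replace $\Phi_i$ by $\Phi_i\Psi^{-1}\exp(\eta G_{rj})\Psi$. Then [8] reads

$$\big(\phi^\top\Phi_N\cdots\Phi_i\Psi^{-1}\nu_r\big)\big(e_j^\top\Psi y_i\big)=0\qquad\text{for all }\Psi\in\Gamma.$$

By $(*)$, one of the two factors vanishes for all $\Psi$.

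Let $V$ be the span of all vectors $\Psi y_i$, and call a coordinate *active* if it is nonzero somewhere on $V$. Suppose that $j\in R_r^+$ is active. Then the first factor vanishes identically for some $i$, and $\Psi=\Phi_N\cdots\Phi_i$ gives $\phi^\top\nu_r=0$. Moreover, $V$ is invariant under $\Gamma$ and hence under $G_{rj}$. Thus $\nu_r\in V$, and the support of $\nu_r$ is active. Each $j(a)$ with $a\in K$ is active, because $y_i-\Phi_{i-1}y_{i-1}\in V$ has the entry $c_a\ne0$ there when $\sigma_i=\tau_a$. The claim follows by induction along directed paths.

The only remaining generator of $W_a$ is the direction $h_a$ of a dose. For a dose, $\xi_a-h_a$ is a combination of the $\nu_r$ just considered, so $\phi^\top h_a=0$ as well. Since $\phi$ was arbitrary, all $w_a^S$ with $a\in K$ lie in the column space of $\Xi$. That space has dimension $|K|-1$, a contradiction. $\square$

### 2.2 Proof of theorem

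**Proof.** Fix $t\in(\sigma_N,T)$ and put $\sigma_{N+1}=t$. By Lemma 6, some minor of order $\rho(S)$ is nonzero at some choice. Write each $\Phi_i$ as a product of exponentials. The minor is analytic in $w$ and in the exponents. Since every species is changed by some reaction, we can keep it nonzero while first choosing $w$ without zero species coordinates and then making the exponents arbitrarily small.

Realize each factor $\exp(\eta G_{rj})$ of $\Phi_i$ by a bump in $\gamma_{rj}$ of constant sign and integral $\eta$. Place these bumps, in order, on disjoint subintervals of $(\sigma_i,\sigma_{i+1})$. Then the vectors in [7] are the $\xi_a$, and $\Phi(s,0)$ stays close to the identity. Lemma 5 yields $\operatorname{rk}(S)\ge\rho(S)$.

For $j\in\mathbf{PA}$, apply this construction to $S\cup\{j\}$. Choose a reaction $r$ with $j\in R_r$ and $\nu_r^1\ne0$, and add to $\gamma_{rj}$ a bump of height $1$ centered at $t$. If the bump is narrow enough, the minor stays nonzero and Lemma 5 still applies. At $z=(t,0)$ we now have $d\dot Y=\nu_r^1\,dX^j$. Hence $\operatorname{rk}^+(S)\ge\rho(S\cup\{j\})$, and Lemma 4 gives Theorem 1. $\square$

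## 3 Proof of Theorem 2

The interactions between species are now fixed, and only the diagonal of the linearized system is free. Let $B$ be a real matrix such that, for $j\ne k$, the entry $B_{kj}$ is nonzero exactly when $j\to k$ is an edge. Put $\kappa_a=0$ for a dose and $\kappa_a=1$ for a rate change. Call $J\subseteq[d]$ and $K\subseteq\{1,\dots,q\}$ *matchable* if there is a bijection $\pi:K\to J$ with $\pi(a)\in\mathbf{DE}_a$ for all $a$.

### 3.1 Intermediate results

We first study minors built from left eigenvectors. Emmrich (2023) treats related minors under an assumption on Galois groups.

**Lemma 7.** *Let $B$ have zero diagonal and an acyclic graph. Let $\omega_s$ be the left eigenvector of $B-\Lambda$ with eigenvalue $-\lambda_s$ and $\omega_s^s=1$. Suppose that the vectors $h_a$, $a\in K$, have disjoint supports and that $J$ and $K$ are matchable. Then $\det[\lambda_s^{-\kappa_a}\omega_s^\top h_a]_{s\in J,\,a\in K}$ is a nonzero rational function of $\lambda$.*

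**Proof.** Solving the eigenvector equation recursively gives

$$\omega_s^j=\sum_{j=j_0\to\dots\to j_k=s}\ \prod_{i=0}^{k-1}\frac{B_{j_{i+1}j_i}}{\lambda_{j_i}-\lambda_s}. \tag{9}$$

We use induction on $|J|$, the empty determinant being $1$. Choose $s\in J$ that is not an ancestor of another element of $J$. By [9], $\lambda_s$ occurs only in row $s$. The determinant therefore equals

$$\sum_{a\in K}C_a\,\lambda_s^{-\kappa_a}\sum_jh_a^j\,\omega_s^j,$$

with cofactors $C_a$ that are free of $\lambda_s$. By induction, $C_a\ne0$ for $a=\pi^{-1}(s)$.

Let $H$ be the set of ancestors of $s$ that lie in the support of some $h_a$ with $C_a\neq0$. It is nonempty, and by disjointness each of its elements contributes exactly one term. Choose $j\in H$ with no other ancestor in $H$. If $j=s$, then $H=\{s\}$ and the sum has a single nonzero term.

Otherwise, only the term of $j$ can have a pole at $\lambda_s=\lambda_j$. Up to sign, the residue of $\omega_s^j$ there is a sum over paths from $j$ to $s$. Each path contributes a nonzero multiple of $\prod_k(\lambda_k-\lambda_j)^{-1}$, taken over its interior vertices. In an acyclic graph, different paths have different vertex sets. These products are thus distinct monomials in algebraically independent quantities, and the residue is nonzero. $\square$

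To allow cycles, we consider $\varepsilon B-\Lambda$ with distinct $\lambda_s>0$. Near $\varepsilon=0$, it has analytic eigenvalues $m_s(\varepsilon)=-\lambda_s+O(\varepsilon)$ and analytic left eigenvectors $\omega_s(\varepsilon)$ with $\omega_s^s=1$. Put

$$Q_{J,K}(\varepsilon)=\det\big[m_s(\varepsilon)^{-\kappa_a}\,\omega_s(\varepsilon)^\top h_a\big]_{s\in J,\,a\in K}.$$

The next proof removes the cycles by rescaling with the dual variables of an assignment problem. Such scalings are a standard tool for finding leading terms of determinants (Murota, 2000).

**Lemma 8.** *Let the controls in $K$ share a start time, and let $J$ and $K$ be matchable. For almost every $\lambda$, the function $Q_{J,K}$ is not identically zero.*

**Proof.** Let $\delta(a,j)$ be the length of a shortest path from the support of $h_a$ to $j$, or $\infty$ if there is none. Choose the matching $\pi$ to minimize $\sum_a\delta(a,\pi(a))$. By Egerváry's duality theorem (see Schrijver, 2003), there are integers $\alpha_a$ and $\beta_s$ with $\beta_s\le\alpha_a+\delta(a,s)$ for all $a\in K$ and $s\in J$, and with equality for $s=\pi(a)$. Define

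$$p(j)=\min\Big(\max_{s\in J}\beta_s,\ \min_{a\in K}\big(\alpha_a+\delta(a,j)\big)\Big).$$

This function has three properties.

- It increases by at most one along each edge.
- It is at most $\alpha_a$ on the support of $h_a$.
- It satisfies $p(\pi(a))\ge\alpha_a+\delta(a,\pi(a))$.

Along a shortest path from the support of $h_a$ to $\pi(a)$, it must therefore start at $\alpha_a$ and increase by exactly one in each step.

Let $\Delta=\operatorname{diag}(\varepsilon^{p(j)})$. As $\varepsilon\to0$,

$$\Delta^{-1}(\varepsilon B-\Lambda)\Delta\to B^\circ-\Lambda,\qquad\varepsilon^{\alpha_a}\Delta^{-1}h_a\to h_a^\circ.$$

Here, $B^\circ$ keeps the entries $B_{kj}$ with $p(k)=p(j)+1$, and $h_a^\circ$ keeps the entries with $p(j)=\alpha_a$. The graph of $B^\circ$ is acyclic and contains the shortest paths above, so $J$ and $K$ remain matchable. The $h_a^\circ$ have disjoint supports by (O2).

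The row $\varepsilon^{-p(s)}\omega_s(\varepsilon)^\top\Delta$ is the normalized left eigenvector of the rescaled matrix. Since the eigenvalues are simple, it converges to the eigenvector $\omega_s^{\circ\top}$ of $B^\circ-\Lambda$. Hence

$$\varepsilon^{\alpha_a-p(s)}\,\omega_s(\varepsilon)^\top h_a\to\omega_s^{\circ\top}h_a^\circ.$$

A power of $\varepsilon$ times $Q_{J,K}$ thus converges, up to sign, to the determinant in Lemma 7. This is nonzero for almost every $\lambda$. $\square$

For a matrix $A=B-\Lambda$, let $M(t)$ be the $d\times q$ matrix whose column $a$ is $e^{(t-\tau_a)A}h_a$ for a dose and $\int_0^{t-\tau_a}e^{sA}h_a\,ds$ for a rate change. Column $a$ is supported on $\mathbf{DE}_a$, so $\det M(t)_{J,K}=0$ unless $J$ and $K$ are matchable.

**Lemma 9.** *There are vectors $\lambda$, with all entries arbitrarily large, such that the following holds for every $K$. The functions $t\mapsto\det M(t)_{J,K}$, with $J$ ranging over the sets matchable with $K$, are linearly independent.*

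**Proof.** We show that $\lambda/\varepsilon$ works for almost every $\lambda$ and all small $\varepsilon>0$. The matrix $A=B-\Lambda/\varepsilon$ has the eigenvalues $\mu_s=m_s(\varepsilon)/\varepsilon=-\lambda_s/\varepsilon+O(1)$. Let $E$ have the rows $\omega_s(\varepsilon)^\top$. Then

$$EM(t)=\operatorname{diag}(e^{t\mu_s})\,P+P_0,\qquad P_{sa}=e^{-\tau_a\mu_s}\mu_s^{-\kappa_a}\omega_s^\top h_a, \tag{10}$$

where $P_0$ does not depend on $t$.

We first show that $\det P_{J,K}\ne0$ for matchable sets. Split $K$ into groups $K_\sigma$ according to the start time $\sigma$. Laplace expansion along these groups writes $\det P_{J,K}$ as a sum over the partitions $(J_\sigma)$ of $J$ with $|J_\sigma|=|K_\sigma|$. The terms are

$$\pm\,\varepsilon^{\sum_{a\in K}\kappa_a}\exp\Big(-\sum_\sigma\sigma\sum_{s\in J_\sigma}\mu_s\Big)\prod_\sigma Q_{J_\sigma,K_\sigma}(\varepsilon).$$

By Lemma 8, the partition induced by a matching gives a term that is not identically zero. Each such term is asymptotic to a nonzero constant times a power of $\varepsilon$ times $\exp(\varepsilon^{-1}\sum_\sigma\sigma\sum_{s\in J_\sigma}\lambda_s)$. Different partitions give different linear forms in $\lambda$. For almost every $\lambda$, one term therefore dominates as $\varepsilon\to0$.

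Write $\mu_J=\sum_{s\in J}\mu_s$. For almost every $\lambda$ and small $\varepsilon$, these $2^d$ sums are distinct. By [10], $\det(EM(t))_{J,K}$ equals $e^{t\mu_J}\det P_{J,K}$ plus a combination of functions $e^{t\mu_I}$ with $|I|<|K|$. The minors of $EM(t)$ with matchable $J$ are thus linearly independent. By the Cauchy–Binet formula, they lie in the span of the equally many minors of $M(t)$ with matchable $J$. These must be independent too. $\square$

### 3.2 Proof of theorem

**Proof.** By (O1), there is a point $x^*\in(0,\infty)^d$ at which all $g_a$ and all derivatives $\partial_jF^k$ along edges with $j\ne k$ are nonzero. Let $B$ be the Jacobian of $F$ at $x^*$. Choose $\lambda$ as in Lemma 9, so large that $b=\Lambda x^*-F(x^*)$ is positive and $A=B-\Lambda$ has $A_{11}\ne0$. Then $A_{1j}\ne0$ for every parent $j$. With $x_0=x^*$ and $u=0$, the solution is constant. The matrix $\partial_uX$ equals $M(t)$, up to the nonzero column factors $g_a(x^*)$.

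Now replace $b$ by $b+\eta w$ with $w\in\mathbb R^d$. Then $\dot X_0=\eta w$, and $\eta^{-1}\partial_tX\to e^{tA}w$ as $\eta\to0$. This limit is an arbitrary vector. The other columns of the Jacobian converge to their previous values, and the gradient of the target equation converges to the first row $A_{1\cdot}$.

Let $C$ have the rows $e_s^\top$ for $s\in S$, and let $C^+$ have the additional row $A_{1\cdot}$. If there is a parent $j\notin S$, then $C^+$ has rank $|S|+1$. Choosing $w$ suitably and $\eta$ small gives

$$\operatorname{rk}(S)\ge\min\big(|S|,\,1+\operatorname{rank}CM(t)\big),\qquad\operatorname{rk}^+(S)\ge\min\big(|S|+1,\,1+\operatorname{rank}C^+M(t)\big).$$

Let $\rho'$ be the matching number without the time control, so that $\rho(S)=\min(|S|,1+\rho'(S))$. To obtain [6], it suffices to show that for almost every $t$,

$$\operatorname{rank}CM(t)\ge\rho'(S),\qquad\operatorname{rank}C^+M(t)\ge\rho'(S\cup\{j\}).$$

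The first inequality follows from Lemma 9, because the minors are analytic in $t$. It implies the second unless $\rho'(S\cup\{j\})>\rho'(S)$. In that case, a maximum matching pairs a set $K$ with $J\cup\{j\}$ for some $J\subseteq S$. The minor of $C^+M(t)$ with columns $K$, rows $J$ and the additional row equals

$$\sum_{k\notin J}\pm A_{1k}\det M(t)_{J\cup\{k\},K}.$$

Since $A_{1j}\ne0$, Lemma 9 shows that it is not identically zero. Lemma 4 now gives Theorem 2. $\square$

## 4 Consequences and examples

### 4.1 Identified causes

We consider the graphical case, at a generic point of either theorem. Let $S^\cap$ be the intersection of all invariant sets. For $K\subseteq\{0,\dots,q\}$, write $\mathbf{DE}_K=\bigcup_{a\in K}\mathbf{DE}_a$. Call $K$ *saturating* if all of $\mathbf{DE}_K$ can be matched into $K$.

**Corollary 10.** *A species belongs to $S^\cap$ if and only if it is a parent of $Y$ and lies in $\mathbf{DE}_K$ for a saturating set $K$.*

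**Proof.** Supersets of invariant sets are invariant. Hence $j\in S^\cap$ if and only if $[d]\setminus\{j\}$ is not invariant. By [2], this means that $j\in\mathbf{PA}$ and $\rho([d]\setminus\{j\})<\rho([d])$.

Assume this inequality. By König's theorem, maximum matchings and minimum vertex covers of a bipartite graph have the same size. Adding $j$ to a minimum cover of the graph without $j$ thus gives a minimum cover of the whole graph. Let $H\ni j$ be the species in this cover, and $K$ the controls outside it. Then $\mathbf{DE}_K\subseteq H$. A maximum matching covers every cover vertex and has exactly one on each edge, so it matches $H$ into $K$. Hence $H=\mathbf{DE}_K$ and $K$ is saturating.

Conversely, let $K$ be saturating with $j\in\mathbf{DE}_K$, and take a matching that misses $j$. Fewer than $|\mathbf{DE}_K|$ of its edges meet $\mathbf{DE}_K$, and they include all its edges at $K$. Replacing them by the saturating matching enlarges it. $\square$

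**Corollary 11.**

*(a) Let each control act on a single species, and no two on the same one. Then $S^\cap=\mathbf{PA}$ if $q=d-1$, and $S^\cap=\emptyset$ otherwise.*

*(b) Let all controls be doses of one species that has $D$ descendants, among them all parents of $Y$. Then $S^\cap=\mathbf{PA}$ if $q\ge\min(D,d-1)$, and $S^\cap=\emptyset$ otherwise.*

*(c) Let $Y$ have a parent other than itself, and let $\mathbf{PA}$ have $D$ descendants. The least number of controls with $S^\cap=\mathbf{PA}$ is $\min(D,d-1)$.*

**Proof.** A saturating set that contains $0$ must match all $d$ species, which requires $q\ge d-1$.

(a) If $q=d-1$, match time to $Y$ and every control to its own species. Otherwise, a saturating $K$ omits $0$. If $\mathbf{DE}_K$ contained a parent, it would contain $Y$ in addition to the $|K|$ species acted on, and could not be matched into $K$.

(b) A nonempty set of doses is saturating exactly when it has at least $D$ elements. If $d-1\le q<D$, then $D=d$, and the doses together with time are saturating.

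(c) A union $K\cup K'$ of saturating sets is saturating, because the species in $\mathbf{DE}_{K'}\setminus\mathbf{DE}_K$ are matched into $K'\setminus K$. If $S^\cap=\mathbf{PA}$, one saturating set thus reaches all $D$ descendants. This gives $q\ge D$ or $q\ge d-1$. Conversely, for each descendant, dose a parent other than $Y$ that lies upstream of it, using distinct times. If $D=d$, time can replace one of these doses. $\square$

### 4.2 One equation over the whole experimental range

The following argument uses one extra coordinate to separate countably many branches, in the spirit of almost sure embedding theorems (Barański et al., 2020).

**Proposition 12.** *In the setting of Theorem 2, let $S$ satisfy [2]. Suppose that neither $S$ nor $\mathbf{PA}'=\mathbf{PA}\setminus\{1\}$ contains a descendant of $Y$. For almost every $\theta$, there is a Borel function $f$ with $\dot Y(z)=f(X^S(z),Y(z))$ for almost every $z\in\mathcal Z$.*

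**Proof.** Neither $X^S$ nor $X^{\mathbf{PA}'}$ depends on $\vartheta=(b_1,\lambda_1)$. For almost every value of the other parameters, $dX^S$ has rank $\rho(S)$ at almost every $z$. Fix such a value. By the constant rank theorem, countably many open sets $O_i$ cover almost all of $\mathcal Z$, such that on each of them $X^S$ has rank $\rho(S)$, connected level sets and a continuous right inverse $\zeta_i:X^S(O_i)\to O_i$. By [2] and Lemma 4, $X^{\mathbf{PA}}$ is constant on these level sets for every $\vartheta$. Note that $Y$ is its own parent in an open network.

Define $f(x,y)=\dot Y(\zeta_i(x))$, where $i$ is the least index with $x\in X^S(O_i)$ and $Y(\zeta_i(x))=y$. Put $f=0$ if there is none. Such an index exists at $(X^S(z),Y(z))$ whenever $z$ lies in some $O_i$.

Fix $z$ and $i$ such that $z'=\zeta_i(X^S(z))$ is defined. By Fubini's theorem, it suffices to show that $Y(z)=Y(z')$ and $\dot Y(z)\ne\dot Y(z')$ hold together only for a null set of $\vartheta$. The difference $Y(z)-Y(z')$ is analytic in $\vartheta$, so we may assume that it vanishes identically.

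For $y>0$, set $b_1=\lambda_1y$. Then

$$Y_t-y=e^{-\lambda_1t}(Y_0-y)+\int_0^te^{-\lambda_1(t-s)}F^1\big(Y_s,X_s^{\mathbf{PA}'}\big)\,ds.$$

As $\lambda_1\to\infty$, the trajectory of $Y$ stays in a compact subinterval of $(0,\infty)$ and tends to $y$ uniformly on $[t/2,t]$. Hence $\lambda_1(Y(z)-y)\to F^1(y,X^{\mathbf{PA}'}(z))$, and likewise for $z'$. The two limits agree for every $y$. It follows that $\dot Y(z)=\dot Y(z')$ for every $\vartheta$. $\square$

### 4.3 The Maillard reaction

We use the reactions and rate constants $k_1,\dots,k_{11}>0$ listed by Pfister et al. (2019). The controls are the initial values of Glu, Fru and lys R, and all other species start at zero. Let $S$ consist of Formic acid, Triose, Acetic acid and Cn. Every $W_a$ contains $W_0$, and reactions 3, 5, 6 and 8 show that $W_0$ projects onto $\mathbb R^S$. Thus $\rho(S)=4=q+1$, and [2] holds.

For the mass-action laws, we evaluate the $4\times4$ Jacobian of $X^S$ where only Glu starts at a positive value. Without lys R, the difference of Acetic acid and Cn is identically zero, while its derivative in the initial lys R is positive. The remaining system is linear. Modulo the Glu and Fru columns, its time column is a nonzero multiple of the Formic acid coordinate vector. What is left is the derivative of (Triose, Cn) in the initial (Glu, Fru). To leading order in $t$, its determinant is

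$$\det\begin{pmatrix}k_1k_5t^2&2k_5t\\k_1k_5k_6t^3/3&k_5k_6t^2\end{pmatrix}=\tfrac13k_1k_5^2k_6t^4\ne0.$$

By analyticity, $dX^S$ is invertible almost everywhere. The proof of Lemma 3 shows that $S$ is invariant for almost every design.

### 4.4 The assumptions of Theorem 2

Openness cannot be dropped. Take the closed first-order reactions $X^2\to Y$ and $X^2\to X^3$ with an initial dose of $X^2$. The set $\{Y,X^3\}$ has $\rho=2=q+1$ and satisfies [2]. Under mass action, however, $X^3$ is an affine function of $Y$, and $Y$ does not determine $\dot Y$.

Condition (O2) cannot be dropped either. Take the open linear chain $X^2\to X^3\to Y\to X^4\to X^5$ with three controls at time zero: a dose of $X^2$ and constant changes in the inflows of $X^2$ and $X^3$. One combination of these controls shifts $X^2$ by a constant and changes nothing else. The Jacobian of the other species therefore has rank at most three. The set $S=\{Y,X^4,X^5\}$ attains this rank, by [6] applied without the inflow control of $X^2$. It is thus invariant, although $\rho(S)=3<4=\rho(S\cup\mathbf{PA})$.
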